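# Bounding Task-Success Probability in Status-Driven Systems Within a Factor Below Three Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a status-driven system, an access point (AP) forwards a task to a $C$-thread loss server only if the latest periodic report shows an idle thread. Qi et al. proposed a closed form and two bounds for the task-success probability, and suggested that other delay laws can be handled by exchanging a Laplace transform. We determine how accurate such a method can be in the worst case. Assume Poisson tasks and exponential service, and let $B$ be the Erlang blocking probability of the unfiltered traffic. For a constant uplink delay and any downlink law, the success probability lies between $(1-B)/3$ and $1-B$. For every fixed $C$, given a finitely supported downlink law, it is PSPACE-hard to decide which of these two values it is close to. Hence, unless P = PSPACE, three is the best worst-case ratio between polynomial-time upper and lower bounds in this model. The hard instances are exponentially overloaded. For exponential links, we prove unconditionally that no exact formula can be built from arithmetic, exponentials, logarithms and implicit equations.

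## I. Introduction

In compute-first networking, an edge server tells an AP whether it has room for more work, and the AP forwards or drops user tasks accordingly. Reports and tasks both take time to travel. Forwarded tasks change later reports, so the system is a feedback loop with delay.

Qi, Liu, Wang, Dong and Yu [1] asked for a closed form, and for upper and lower bounds, on the probability $P_{\rm succ}$ that a task is served in this loop. Their expressions combine the Erlang-B formula with Laplace transforms of the delays. They report bounds that come within 1.0% and 1.6% of simulation, and they propose the same method for other delay laws and forwarding rules.

This leaves open how far expressions of this kind can be improved. We answer the question for one server with Poisson tasks, exponential service and periodic reports.

Our starting point is that, under heavy load, each atom of the downlink law lets one "idle" report suppress a later one. The reports then follow a noisy NOR recursion. We choose the atoms so that this recursion, from any state, organizes itself into a circuit that runs a polynomial-space computation. If the computation rejects, the circuit persists and keeps the server busy. If it accepts, the circuit gives way to a three-period oscillation in which the server works one third of the time.

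The contributions are as follows.

- **Two boundaries.** With a constant uplink delay, $(1-B)/3\le P_{\rm succ}\le 1-B$ for every load, update rate and downlink law (Theorem 1).
- **A matching hardness result.** For every fixed $C$, distinguishing the two ends of this interval is PSPACE-hard (Theorem 2). The downlink law is finitely supported, the uplink delay is zero or exponential, and the load is exponentially large. Unless P = PSPACE, the best worst-case relative error of a polynomial-time estimate, over constant-uplink systems, is exactly 50%.
- **No closed form.** With the exponential links of [1], $P_{\rm succ}$ has no exact expression in arithmetic, exponentials, logarithms and implicit equations, for any fixed $C$ (Theorem 3).

## II. Related Work

The closest work is [1]. Its successors [2], [3] design update and offloading policies. Mitzenmacher [4] showed that acting on old load information can be worse than ignoring it. Our upper boundary is the classical fact that discarding identical tasks cannot raise the throughput of a loss server; see [5] for comparisons of this type. We prove it with the shadow prices of Krishnan and Ott [6], which we also need for the lower boundary.

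Complexity barriers are known for queueing networks. Optimal control is EXP-complete [7]. Exact stationary probabilities [8] and stability [9] are undecidable for suitable constrained random walks and multiclass systems. These constructions keep their data in several buffers or coordinates. Here there is one task class, no buffer and no policy to choose, and a single thread suffices.

Noiseless NOR recursions describe subtraction games. Fink [10] and Larsson and Wästlund [11] embedded circuits in multidimensional games, and Gurvich and Vyalyi [12] derived PSPACE-hardness. We borrow from this work the idea of assigning gates to residue classes. In one dimension, Miklós and Post [13] obtained superpolynomial periods from chosen initial seeds. Parfenov and Vyalyi [14] study the hardness of evaluating recurrences.

These results on recursions start from prescribed initial values, which a queue in steady state has forgotten. Our one-dimensional recursion must assemble its circuit from any history, and the answer must change a long-run average by the largest possible factor. To decide which pattern prevails, we count the noise events needed to enter and to leave it, as in the theory of stochastic stability [15].

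## III. System Model and Problem Formulation

### A. System Model

The update period is the unit of time. Let $X(t)$ be the number of busy threads, with $X(0)=0$. The loop has four stages.

1. *Reporting.* At each integer time $n\ge0$ the server sends the bit $g_n=\mathbf 1\{X(n)<C\}$. It arrives after an uplink delay $D_n$.
2. *Access.* Tasks reach the AP as a Poisson process of rate $\lambda$ (written $\lambda_{\rm in}$ in [1]).
3. *Forwarding.* A task is forwarded if the most recently generated report that the AP has received is a one. It reaches the server after its own downlink delay, distributed as $F$.
4. *Execution.* The task is lost if $X=C$. Otherwise it holds a thread for an exponential time of rate $\mu$.

The delays on each link are finite and i.i.d., and all these variables are independent. We put $g_n=0$ for $n<0$.

Let $\pi_x$ be the Erlang law on $\{0,\dots,C\}$, with $\pi_x(k)\propto x^k/k!$. Write $B(x)=\pi_x(C)$, $\rho=\lambda/\mu$ and $B=B(\rho)$. The mean of $\pi_x$ is $x(1-B(x))$, and it lies between $CB(x)$ and $C$. We will use the estimates

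$$1-C/x\le B(x)\le x,\qquad B(x)\ge \frac{x^C}{3\,C!}\quad\text{for }x\le1. \tag{1}$$

### B. System Dynamics and Problem Formulation

Condition on the uplink delays, and let $I_k\subseteq[k,\infty)$ be the interval during which report $k$ is in force. If forwarded, the tasks generated in $I_k$ would reach the server as a Poisson process $\Pi_k$ of intensity $\lambda\Pr\{t-F\in I_k\}$. These processes are independent, and the server receives those with $g_k=1$.

Let $\mathcal F_n$ record the uplink delays, together with the server's path and the points of all $\Pi_k$ up to time $n$. Given $\mathcal F_n$, the input on $[n,n+1]$ is Poisson with rate $\mu x(t)$, where

$$x(t)=\rho\sum_k g_k\Pr\{t-F\in I_k\}\in[0,\rho]. \tag{2}$$

We call $x(t)$ the *load*.

Let $P_{\rm succ}$ be the long-run ratio of the expected number of completed tasks to the expected number of tasks reaching the AP. Every result below holds for both the lower and the upper limit of this ratio. Let $U$ be the long-run average of $\mathbb EX(t)/C$, and put $r=P_{\rm succ}/(1-B)$. Since $\lambda P_{\rm succ}=C\mu U$, the bounds on the mean of $\pi_\rho$ give

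$$Br\le U\le r. \tag{3}$$

**Problem.** Given the system parameters, compute bounds $l\le P_{\rm succ}\le u$ with $u/l$ as small as possible. Numbers are rationals written in binary. A finitely supported law is given by listing its atoms and their probabilities, so its Laplace transform is an explicit finite sum.

## IV. Dynamic Analyses

### A. Server Occupancy

**Lemma 1.** Suppose the load is deterministic on an interval of length $s$, and the initial state is arbitrary. Raising the load stochastically raises the final occupancy. If the load is a constant $x$, the final occupancy is within total variation distance $Ce^{-\mu s}$ of $\pi_x$.

*Proof.* Couple two copies so that every arrival and departure of the lower copy also occurs in the upper copy. This preserves their order. Under equal loads their difference never grows, and each unit of it disappears at rate $\mu$. Start one copy from $\pi_x$. ∎

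Periodic reports can overstate the average occupancy, but only by a factor of two.

**Lemma 2.** If the uplink delay is a constant $D$, then for $n\ge1$ and $0<s<1$,

$$\mathbb EX(n)\le \mathbb EX(n-1+s)+\mathbb EX(n+s).$$

*Proof.* For a finite multiset $\omega$ of ages, let $\Phi(\omega)$ be the expected present occupancy of an initially empty server whose arrivals have those ages. It has two properties.

First, $\Phi$ does not decrease when an arrival is added or made younger. Adding an arrival is covered by the monotone coupling. For postponing one, consider an interval with no other arrivals that starts with $k$ tasks, of which $Z$ survive. An arrival at its end leaves $\min(Z+1,C)$ tasks. An arrival at its start leaves at most $Z+\mathbf 1\{k<C\}$, which is no larger.

Second, $\Phi(\omega'\cup\omega'')\le\Phi(\omega')+\Phi(\omega'')$. Indeed, the three systems can be coupled so that $X\le X'+X''$. At equality the departure rates agree, and a task admitted on the left is also admitted on the right.

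Now shift time so that $n=1$, and condition on $\mathcal F_0$. Delete $\Pi_1$. This leaves $X$ unchanged on $[0,1]$ and, by Lemma 1, cannot raise $\mathbb EX(1+s)$. Treat the tasks present at time 0 as arrivals at time 0. Let $\omega_t$ be the ages at time $t$ of the arrivals in $[0,t]$.

Mark each point of $\Pi_k$ with $y=k+D+F$, using that task's downlink delay. The marked input after time 0 is Poisson. For each mark $y$, its intensity is constant on $[y,y+1)$ and zero elsewhere.

Let $\omega'\subseteq\omega_1$ come from the Poisson arrivals whose time $t$ and mark $y$ satisfy $t+s<y+1$. Delaying them by $s$ keeps them in $[y,y+1)$. So $\omega'$ can be coupled as a subset of $\omega_{1+s}$.

Let $\omega''$ be the rest of $\omega_1$. Move each of its Poisson arrivals earlier by

$$h=\min\{1-s,\ (y+1-s)^+\}.$$

If $y\ge0$, the arrival lands in $[y,s]$. If $y<0$, it lands in $[0,\min(s,y+1))$. In both cases it lies in $[y,y+1)\cap[0,s]$, and its age at time $s$ is $s-t+h\le1-t$. The initial tasks are also younger at time $s$ than at time 1. For each mark the move is a translation, so it preserves intensity. Thus $\omega''$, made younger, can be coupled as a subset of $\omega_s$.

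The two properties give $\mathbb E\Phi(\omega_1)\le\mathbb E\Phi(\omega_{1+s})+\mathbb E\Phi(\omega_s)$. ∎

### B. A Network That Restarts Its Computation

For the rest of this section, fix $C$, a number $\varepsilon$ whose reciprocal is an integer at least 10, and an instance of a PSPACE-complete language.

**Lemma 3.** In polynomial time one can construct an integer $R$, written in binary, and a network on nodes $1,\dots,N$, where $N\ge1/\varepsilon$ is even. The nodes have colours $\chi(v)\in\{0,1,2\}$, the directed wires are *strong* or *weak*, and the following hold.

1. Strong wires join nodes of different colours.
2. With $v^*=N+1-v$, we have $\chi(v^*)=\chi(v)$. Also, $v\to u$ is a wire exactly when its mirror image $u^*\to v^*$ is a wire of the same kind.
3. The first half, $v\le N/2$, contains three *anchors* and two *alarms* of each colour. No strong wire touches an anchor or joins the two halves.
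4. The weak wires are those from each alarm to every other node of its colour, together with their mirror images.
5. Update the first half cyclically in increasing order, giving each node the NOR of its strong in-neighbours (an empty NOR is 1). From any values and any starting node, after $R$ rounds the alarms are permanently 1 for a yes-instance and permanently 0 for a no-instance.

*Proof.* Encode the configurations of a deciding machine in $q$ bits, and let halting configurations stay fixed. Define a map $\varphi$ on a $q$-bit counter, a configuration and an answer bit. It increments the counter modulo $2^q$. If the result is nonzero, it advances the configuration. Otherwise it records in the answer bit whether the configuration accepts, and restores the initial configuration. From any state, the answer bit is permanently correct after $2^{q+1}$ iterations.

List the gates of a NOR circuit for $\varphi$ in topological order, give them colour 0, and feed the output gates back as inputs. Replace each connection by two inverters, of colours 1 and 2. Put the feedback inverters first in the order, and put the other inverters just before the gates they feed. One full pass then applies $\varphi$.

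Append a chain of twelve inverters, fed by the answer gate and coloured $1,2,0,1,2,0,\dots$. Its even-numbered members are the alarms. Add isolated anchors and padding. Finally add the mirror half and the weak wires, and take $R=2^{q+1}+1$. ∎

### C. Encoding the Network in Lags

Set

$$\ell=2N+1,\quad J=18N^2\ell,\quad c=2C+1,\quad b=cJ+1,\quad Q=4N^3,$$

$$m=9bQ^3,\qquad L=\ell m,\qquad a_v=3b\,(v+v^2Q+v^3Q^2)+\chi(v).$$

All these integers are polynomially bounded in $N$. The $a_v$ are increasing, more than $3b$ apart, and smaller than $m/3$.

A sum $a_u+a_v+a_w$ modulo $m$ determines the multiset $\{u,v,w\}$. To see this, divide the sum by $3b$, discard the remainder, and read the first three power sums of $u,v,w$ as base-$Q$ digits. It follows that sums of two terms also determine their summands, so a nonzero difference $a_u-a_v$ determines $(u,v)$.

Let $A=\{a_v\}\subset\mathbb Z_m$ and $\Delta=A-A$. A set of residues is *compatible* if all its differences lie in $\Delta$. A *frame* is a set $y+A$ or $y-A$. Every frame is compatible.

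**Lemma 4.** Every compatible set lies in a frame. A residue that is compatible with three distinct members of a frame belongs to that frame.

*Proof.* Translate the set so that it contains 0. Let $a_u-a_v$ and $a_{u'}-a_{v'}$ be distinct nonzero members, with difference $a_p-a_q$. Then $\{u,v',q\}=\{v,u',p\}$ as multisets. If $u\ne u'$ and $v\ne v'$, this forces $u=v'=p$. But then $p$ occurs at least twice on the left and only once on the right.

So any two of the index pairs share their first entry or their second entry. Hence all share the first or all share the second, and the set lies in some $a_u-A$ or $A-a_v$.

By uniqueness of differences and of pair sums, distinct frames share at most two residues. This gives the second statement. ∎

Call a positive integer lag $j$ *foreign* if $j\bmod m\notin\Delta$. In particular, $1,\dots,3b$ are foreign. We use two kinds of lags.

- The *strong lags* are the foreign $j\le L$ not divisible by 3, and the number $(a_u-a_v)\bmod m$ for each strong wire $v\to u$.
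- The *weak lags* are the foreign $j\le2L$ divisible by 3, and all $j\le2L$ with $j\equiv a_u-a_v\pmod m$ for a weak wire $v\to u$.

Every weak lag is divisible by 3, and no strong lag is.

We now define an idealized random sequence of bits $g_n$, indexed by integer *slots*. The *class* of slot $n$ is $n\bmod3$. Slot $n$ is *blocked* if $g_{n-j}=1$ for a strong lag $j$. It is *exposed* if it is not blocked and $g_{n-j}=1$ for a weak lag $j$. Put

$$\tau=4L+Rm,\qquad \eta=\frac{\varepsilon^2}{4\tau\,C!},\qquad \Theta=\frac{2\tau\,\eta^{-2cL}}{\varepsilon}.$$

In the *noisy recursion*, a blocked slot is 0. An exposed slot is *erased*, meaning set to 0, with conditional probability in $[\eta^c,\eta]$ given the past. All remaining slots are 1. Therefore a prescribed possible continuation of at most $\tau$ slots, with at most $i$ erasures, has probability at least

$$\eta^{ci}(1-\eta)^\tau\ge\eta^{ci}/2. \tag{4}$$

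### D. Locking to a Frame

In the frame $y+A$, assign node $v$ to the slots with residue $y+a_v$. In the frame $y-A$, assign it to those with residue $y-a_{v^*}$. In both cases the nodes recur in increasing cyclic order, and two nodes occupy the same class exactly when they have the same colour. By uniqueness of differences and Lemma 3(2), the strong and weak lags between slots of a frame are exactly those prescribed by the wires.

The sequence is *locked* to a frame at time $t$ if all ones in $[t-L,t)$ lie in the frame and the nine anchor slots in $[t-m,t)$ are ones. Lemma 4 then gives:

> (∗) Every slot $n\ge t$ outside the frame is at a foreign lag from at least one of these anchor slots in each of the three classes.

Hence slot $t$ is blocked if it lies outside the frame. If it belongs to node $u$, it is blocked exactly when the latest slot of some strong in-neighbour of $u$ is a one. So, as long as no first-half slot is erased, the lock persists and the first half evolves as in Lemma 3(5).

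**Lemma 5.** From any history before slot 0, some choice of erasures produces a lock by time $2L$.

*Proof.* Erase exactly those unblocked slots that have a one at a foreign lag at most $L$. Such a lag is weak, so these erasures are possible.

For $t\ge L$, the set $K_t$ of residues of the ones in $[t-L,t)$ is then compatible. By Lemma 4, $|K_t|\le N$. A residue that enters $K_t$ between times $L$ and $2L$ stays through time $2L$. So the entering residues are distinct members of $K_{2L}$, and the leaving residues are distinct members of $K_L$. The set therefore changes at most $2N$ times.

Since $L=(2N+1)m$, there is a block of $m$ slots on which $K_t$ is constant, endpoints included. Choose a frame containing this set. An anchor slot in the block has no one at a foreign lag at most $L$, and no incoming strong wire. It is therefore a one, and the sequence is locked at the end of the block. ∎

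### E. Long-Run Behaviour of the Recursion

**Lemma 6.** From any history before slot 0, the following holds with probability at least $1-3\varepsilon$.

- For a no-instance, the sequence is locked to one frame throughout $[\Theta,\Theta+m]$.
- For a yes-instance, all ones in $[\Theta-L,\Theta+m)$ lie in one class, and every slot of that class in $[\Theta,\Theta+m)$ is a one.

*Proof. No-instance.* Follow Lemma 5 until the sequence locks, and then erase nothing until time $\tau$. By (4), this has probability at least $\eta^{2cL}/2$. At time $\tau$, all ones among the last $2L$ slots lie in the frame, and none belongs to an alarm.

The only weak wires entering the first half start at alarms. By induction, no first-half slot is ever exposed again, the alarms stay 0, and the lock is permanent.

The same estimate applies to each block of $\tau$ slots, whatever precedes it. The probability of no permanent lock by time $\Theta$ is thus at most $(1-\eta^{2cL}/2)^{\Theta/\tau}\le\varepsilon$.

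*Yes-instance.* Call a slot *free* if the preceding $L$ slots contain no one of another class. A free slot is not blocked. We show that a free slot with value 1 can be reached with at most $J$ erasures, while the pattern that follows takes at least $b$ erasures to destroy.

Consider the following plan.

1. Obtain a lock by Lemma 5.
2. Erase nothing for $(R+1)m$ slots, ending at time $t$. All anchor and alarm slots in $[t-m,t)$ are now ones.
3. Erase every unblocked slot in $[t,t+L)$.

Step 3 is possible. A slot in the frame is at a weak lag from an alarm of its colour other than its own node. By (∗), a slot outside the frame is at a foreign lag from an anchor of its own class. That lag is divisible by 3 and less than $L+m\le2L$, so it is weak.

After step 3, slot $t+L<\tau$ is free. Follow the plan only until the first free slot, and let that slot be a one. All erasures then occur at unblocked, non-free slots, within three intervals of length $L$.

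To count these slots, fix one such interval and one class. Let $t_1$ be the last one of another class before the interval, and $t_2$ the first one of another class inside it, when they exist. A non-free slot of the fixed class has $t_1$ or $t_2$ among its preceding $L$ slots. If the slot is unblocked, that lag is not foreign. Its residue therefore lies in $(t_1+\Delta)\cup(t_2+\Delta)$, which allows at most $2N^2\ell$ slots. Three classes and three intervals give at most $J$ erasures.

By (4), each block of $\tau$ slots contains a free one with conditional probability at least $\eta^{cJ}/2$. Put $k=2\eta^{-cJ}/\varepsilon$. Since $J\le2L$, we have $k\tau\le\Theta$. Except with probability $\varepsilon$, a free one occurs in $[\Theta-k\tau,\Theta)$. Let $i$ be its class.

Until $b$ consecutive slots of class $i$ are erased, two facts persist by induction. Each slot of class $i$ is free, so it is a one unless erased. Each other slot has a one of class $i$ at a lag below $3b$, so it is blocked.

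Such a run of $b$ erasures starts in $[\Theta-k\tau,\Theta)$ with probability at most $k\tau\eta^b=2\tau\eta/\varepsilon\le\varepsilon$. An erasure occurs in $[\Theta,\Theta+m)$ with probability at most $m\eta\le\varepsilon$. Outside these three exceptional events the claim holds. ∎

## V. Two Boundaries

### A. The Boundaries

**Theorem 1.** For all delay laws, $P_{\rm succ}\le1-B$. If the uplink delay is constant, then $P_{\rm succ}\ge(1-B)/3$ for every downlink law.

*Proof.* Let $B_k$ be the Erlang blocking probability at load $\rho$ with $k$ threads, and put $d_k=B/B_k$. Then $B=d_0\le\dots\le d_C=1$. The Erlang recursion $1/B_k=1+k/(\rho B_{k-1})$ gives $k\mu d_{k-1}=\lambda(d_k-B)$.

Consider the number of admitted tasks minus the bounded quantity $\sum_{i<X(t)}d_i$. In state $k$ its drift is

$$\mu x(t)(1-d_k)+\lambda(d_k-B).$$

Since $0\le\mu x(t)\le\lambda$, this lies between $\mu x(t)(1-B)$ and $\lambda(1-B)$. The upper boundary follows.

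Now let the uplink delay be constant. Let $r_T$ and $U_T$ be the versions of $r$ and $U$ over $[0,T]$, and let $p_T$ be the average of $\mathbb Eg_n$ over $0\le n<T$. By (2), the average of $\mathbb Ex(t)/\rho$ is $p_T+o(1)$. The lower bound on the drift gives

$$p_T\le r_T+o(1).$$

Also $1-g_n\le X(n)/C$. Integrating Lemma 2 over $s$, summing over $n$ and using (3) gives

$$1-p_T\le2U_T+o(1)\le2r_T+o(1).$$

Adding the two inequalities proves the lower boundary. ∎

*Remark 1.* The lower bound proposed in [1] does not hold for all parameters. As updates and links become fast, it tends to $1-B(\rho')$ for a thinned load $\rho'<\rho$. This exceeds the upper boundary $1-B$.

### B. Hardness of Narrowing Them

**Theorem 2.** Fix $C\ge1$ and $0<\alpha<1/3$. Given $\lambda$, $\mu$ and a finitely supported downlink law, with zero uplink delay, it is PSPACE-hard to distinguish

$$P_{\rm succ}\le\left(\tfrac13+\alpha\right)(1-B)\qquad\text{from}\qquad P_{\rm succ}\ge(1-\alpha)(1-B).$$

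The same holds for exponential uplink delays whose rate $\gamma$ is part of the input.

*Proof.* We realize the noisy recursion as the sequence of reports. Constants in $O(\cdot)$ are absolute.

*Parameters.* Put $\delta=\varepsilon/(2\Theta+8L)$. Let $\rho_j=C/\delta$ for strong lags, $\rho_j=\eta/L$ for weak lags, and $\rho_j=0$ otherwise. The weak lags contribute at most $\eta$ in total. Define

$$f_j=\begin{cases}j-1+\varepsilon,& j\equiv2\pmod 3,\\ j-2\varepsilon,&\text{otherwise},\end{cases}\qquad \rho=\sum_j\rho_j,\qquad \Pr\{F=f_j\}=\frac{\rho_j}{\rho}.$$

Take $\mu=\gamma=\lceil\log_2(C/\delta)\rceil/\varepsilon$ and $\lambda=\rho\mu$, so that $Ce^{-\mu\varepsilon}\le\delta$. There are at most $2L$ atoms. All numbers have polynomially many bits and are computable in polynomial time.

*The load.* Choose any integer time at least $2L+1$ as the origin. With probability at least $1-\varepsilon$, we have $D_k\le\varepsilon$ for all $-2L-1\le k\le\Theta+m$. Condition on such uplink delays. Tasks governed by earlier reports reach the server before time $-\varepsilon$.

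A report $g_k=1$ adds load $\rho_j$ on $I_k+f_j$. With $n=k+j$, this interval runs

- from a point of $[n-2\varepsilon,\,n-\varepsilon]$ to a point of $[n+1-2\varepsilon,\,n+1-\varepsilon]$, if $j\not\equiv2\pmod3$;
- from a point of $[n-1+\varepsilon,\,n-1+2\varepsilon]$ to a point of $[n+\varepsilon,\,n+2\varepsilon]$, if $j\equiv2\pmod3$.

In both cases it contains $[n-\varepsilon,n]$ and misses $[n'-\varepsilon,n']$ for every other integer $n'$.

*The reports.* The load on $[n-\varepsilon,n]$ is therefore the constant $x_n=\sum_j\rho_jg_{n-j}$. By Lemma 1, $\Pr\{g_n=0\mid\mathcal F_{n-1}\}$ is within $\delta$ of $B(x_n)$. Since $\eta\le1/L$ and $\eta\le1/(3\,C!)$, the estimates (1) show that

- $B(x_n)\ge1-\delta$ if slot $n$ is blocked;
- $B(x_n)\in[\eta^{2C+1},\eta]$ if it is exposed;
- $B(x_n)=0$ otherwise.

Couple the reports, slot by slot, with the noisy recursion whose erasure probabilities are $B(x_n)$. They disagree somewhere in $[0,\Theta+m)$ with probability at most $2\delta(\Theta+m)\le\varepsilon$. So the actual reports satisfy the conclusion of Lemma 6 with probability at least $1-5\varepsilon$.

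*The utilization.* Call the period $[n,n+1)$ *fed* if $g_k=1$ for some $k\equiv n-1\pmod3$ such that $n-k$ or $n+1-k$ is a strong lag. This event is determined by $\mathcal F_n$.

By the description of the intervals, the load is constant on $[n+2\varepsilon,n+1-2\varepsilon)$. It is at least $C/\delta$ if the period is fed, and at most $\eta$ otherwise. For $t\in[n+3\varepsilon,n+1-2\varepsilon]$, Lemma 1 shows that $\mathbb E[X(t)/C\mid\mathcal F_n]$ is at least $1-2\delta$ in the first case and at most $\eta+\delta$ in the second. Hence the expected utilization over $[\Theta,\Theta+m)$ is within $O(\varepsilon)$ of the expected fraction of fed periods.

Suppose the conclusion of Lemma 6 holds. For a yes-instance, all relevant ones lie in one class, so at most one third of the periods are fed. For a no-instance, apply (∗) to the class of $n-1$. It shows that every period whose slot $n$ lies outside the frame is fed. These periods form a fraction $1-N/m\ge1-\varepsilon$.

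The origin was arbitrary. Thus $U\le\frac13+O(\varepsilon)$ for a yes-instance and $U\ge1-O(\varepsilon)$ for a no-instance. Since $\rho\ge C/\delta$, we have $B\ge1-\delta$, and (3) transfers both estimates to $r$. Choose $\varepsilon$ small in terms of $\alpha$. ∎

**Corollary 1.** Fix $C$, and consider constant uplink delays and finitely supported downlink laws. Unless P = PSPACE, the smallest worst-case ratio $u/l$ of polynomial-time bounds is exactly 3. The smallest worst-case relative error of a polynomial-time estimate is exactly $1/2$, and $(1-B)/2$ attains it.

*Proof.* Theorem 1 gives both guarantees. A fixed ratio below 3 would separate the two cases of Theorem 2 for small $\alpha$. An estimate with relative error $\xi<1/2$ gives bounds with ratio $(1+\xi)/(1-\xi)<3$. ∎

## VI. Exponential Links

Theorem 2 uses a specially designed downlink law. For the exponential links of [1], a different argument excludes exact formulas.

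Say that a function has a *closed form* if its graph is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$, with real constants allowed. This covers finite combinations of arithmetic, exponentials, logarithms, case distinctions and solutions of equations. For fixed $C$ it includes the fixed-point expression of [1]. Wilkie's theorem [16] states that every subset of $\mathbb R$ definable in this structure is a finite union of points and intervals.

**Theorem 3.** Fix $C\ge1$, and let the uplink and downlink delays be exponential with rates $\gamma$ and $\beta$. Then $P_{\rm succ}(\lambda,\mu,\gamma,\beta)$ has no closed form.

*Proof.* Take $\mu=\gamma=\beta=z$ and $\lambda=ze^{\sigma z}$, where $\sigma>0$ is not an integer. We claim that

$$\lim_{z\to\infty}U=\frac{1+\sigma}{2+\lfloor\sigma\rfloor}. \tag{5}$$

Let $G(t)$ be the bit in force at the AP. By (2),

$$x(t)=e^{\sigma z}\int_0^\infty ze^{-zs}\,G(t-s)\,ds.$$

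Fix a small $\varepsilon>0$. If $G=0$ on $[t-\sigma-\varepsilon,t]$, then $x(t)\le e^{-\varepsilon z}$. If $G=1$ on a subinterval of $[t-\sigma+\varepsilon,t]$ of length $\varepsilon$, then $x(t)\ge\varepsilon ze^{\varepsilon z}$. In any window of fixed length, all uplink delays are below $\varepsilon$ with probability tending to one.

Apply Lemma 1 on $[t-\varepsilon,t]$, with $\varepsilon$ sufficiently small, where $t-\sigma$ is not an integer. With probability tending to one, the server is full at $t$ if $k<t<k+1+\sigma$ for some $k$ with $g_k=1$, and is empty otherwise. The convergence is uniform under integer shifts of $t$.

At integer times this says that, in the limit, $g_n=1$ exactly when the preceding $1+\lfloor\sigma\rfloor$ bits are 0. From any history, this recursion reaches in bounded time a cycle of length $2+\lfloor\sigma\rfloor$ containing a single one. The server is full for time $1+\sigma$ per cycle and empty for the rest. Bounded convergence gives (5).

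If $P_{\rm succ}$ had a closed form, then so would $U=\lambda P_{\rm succ}/(C\mu)$ and its limit as a function of $\sigma$. The set of $\sigma>0$ at which the two one-sided limits of that function differ would then be definable. By (5), this is the set of positive integers, contradicting Wilkie's theorem. ∎

## VII. Discussion

**Other forwarding rules.** The framework of [1] is also intended for other rules at the AP. For one such rule, even additive approximation is hard at light load.

**Corollary 2.** Suppose the report is $g_n=\mathbf 1\{X(n)=0\}$, and let $C$ be part of the input, in binary. For fixed $0<\alpha<1/6$ and delays as in Theorem 2, it is PSPACE-hard to distinguish $P_{\rm succ}\le\alpha$ from $P_{\rm succ}\ge\frac13-\alpha$, even when $\lambda\le\alpha C\mu$.

*Proof.* Use the lags and loads constructed for one thread. Give the server $C=\lceil\rho/\varepsilon\rceil$ threads, and choose $\mu=\gamma$ so that $Ce^{-\mu\varepsilon}\le\delta$, keeping $\lambda=\rho\mu$. Since $x/(1+x)\le1-\pi_x(0)\le x$, the reports couple with the noisy recursion as before.

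By Lemma 6, the forwarded fraction of tasks is at least $\frac13-O(\varepsilon)$ for a yes-instance and is $O(\varepsilon)$ for a no-instance. Also $\Pr\{X(t)=C\}\le\mathbb EX(t)/C\le\rho/C\le\varepsilon$. So at most a fraction $\varepsilon$ of all tasks is lost at the server. ∎

**Scope of the hardness.** The instances of Theorem 2 have exponentially large load, so $P_{\rm succ}$ is small in both cases. The gap is a factor of three in throughput, or equivalently a utilization near $1/3$ against one near $1$. It does not contradict the simulations of [1] at moderate load. It shows that, unless P = PSPACE, an efficient method can guarantee such relative accuracy only by restricting the instances, for example their load or delay law.

**Scope of the model.** All proofs use exponential service. The lower boundary is proved only for a constant uplink delay. With exponential uplink delays, every ratio below three is hard, but we have not shown that three is attainable.

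## VIII. Conclusion

For a loss server with exponential service, periodic reports and a constant uplink delay, the task-success probability lies between $(1-B)/3$ and $1-B$. These boundaries use no information about the delays. Unless P = PSPACE, full knowledge of the downlink law does not let a polynomial-time method improve their worst-case ratio. For exponential links, no exact closed form exists in the sense of Section VI. The complexity of approximating the success probability at bounded load, under the original forwarding rule, remains open.

## References

[1] J. Qi, C. Liu, R. Wang, J. Dong and Y. Yu, "Closed-form and boundary expressions for task-success probability in status-driven systems," arXiv:2507.17195, 2025.

[2] J. Qi et al., "Decision-aware semantic state synchronization in compute-first networking," arXiv:2601.01086, 2026.

[3] J. Qi et al., "Update for decisions, not freshness: Goal-oriented status updating and selective offloading at the network edge," arXiv:2609.01082, 2026.

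[4] M. Mitzenmacher, "How useful is old information?" *IEEE Trans. Parallel Distrib. Syst.*, vol. 11, 2000.

[5] D. Sonderman, "Comparing multi-server queues with finite waiting rooms, I: Same number of servers," *Adv. Appl. Probab.*, vol. 11, 1979.

[6] K. R. Krishnan and T. J. Ott, "State-dependent routing for telephone traffic: Theory and results," *Proc. IEEE CDC*, 1986.

[7] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, 1999.

[8] D. Gamarnik, "Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results," arXiv:math/0204268, 2002.

[9] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," arXiv:0708.1034, 2007.

[10] A. Fink, "Lattice games without rational strategies," *J. Combin. Theory Ser. A*, vol. 119, 2012.

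[11] U. Larsson and J. Wästlund, "From heaps of matches to the limits of computability," *Electron. J. Combin.*, vol. 20, 2013.

[12] V. Gurvich and M. Vyalyi, "Computational hardness of multidimensional subtraction games," arXiv:2001.03962, 2020.

[13] I. Miklós and L. Post, "Superpolynomial period lengths of the winning positions in the subtraction game," arXiv:2312.02426, 2023.

[14] A. Parfenov and M. Vyalyi, "On the complexity of recurrence evaluation," arXiv:2606.01175, 2026.

[15] G. Ellison, "Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution," *Rev. Econ. Stud.*, vol. 67, 2000.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.*, vol. 9, 1996.
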